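# Sharp Propagation of Chaos for Boltzmann-Gibbs Transformations of Symmetric Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Boltzmann-Gibbs transformation of the $q$-symmetric empirical measure of $N$ independent random variables, that is, the weighted selection of $q$ distinct particles. The $q$ potentials may all differ, and their ratios $\sup/\inf$ are assumed to be uniformly bounded. With replacement, repetitions can destroy chaos at $q\asymp\sqrt N$. We show that without replacement, for every $q\le N$, the selected block is within $O(q^2/N^2)$ in total variation of a product measure. Under a non-degeneracy condition, and for $q\ge2$, no product measure achieves a better order.

This product measure solves a Sinkhorn scaling equation, and in general it is not the Boltzmann-Gibbs target. We compute the distance to the target up to an error $O(q/N)$. For a common non-constant potential it rises from 0 to 1 along a Gaussian profile on the scale $q\asymp N^{2/3}$. The same profile holds, uniformly in time, for a selection from a strongly mixing Feynman-Kac particle model. The proofs rest on a contraction estimate for permanental minors.

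## 1 Introduction

### 1.1 Description of the models

Fix a probability space $(E,\mathcal E,\mu)$. We write $\mu(f)$ for an integral, $\|f\|$ for the uniform norm and $\|\cdot\|_r$ for the $L^r$ norm of a random variable. Relative entropy is denoted by $\mathrm{Ent}(P|Q)$, and $\|P-Q\|_{tv}=\sup_A|P(A)-Q(A)|$. The Boltzmann-Gibbs transformation with potential $g$ is $\Psi_g(\mu)=g\mu/\mu(g)$.

Let $1\le q\le N$, and let $g_1,\dots,g_q$ be positive measurable functions such that, for some $b>1$,

$$(G):\qquad \sup g_i\le b\,\inf g_i\qquad(1\le i\le q).$$

We normalize them so that $\mu(g_i)=1$. The letter $c$ and the constants in $O(\cdot)$ depend only on $b$, unless we say otherwise. We set

$$\Psi^{(q)}=\Psi_{g_1\otimes\cdots\otimes g_q},\qquad \pi_i=\Psi_{g_i}(\mu),\qquad \pi=\pi_1\otimes\cdots\otimes\pi_q .$$

A pool $X=(X^1,\dots,X^N)$ of independent variables with law $\mu$ defines two empirical measures on $E^q$. The tensor measure $m(X)^{\otimes q}$ is the average of the Dirac masses at $(X^{\alpha(1)},\dots,X^{\alpha(q)})$ over all maps $\alpha:\{1,\dots,q\}\to\{1,\dots,N\}$. The symmetric measure $m(X)^{\odot q}$ is the average over injective maps.

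Del Moral, Miclo and Viens [7, Theorem 3.1] prove that

$$\|\mathbb E\,\Psi^{(q)}(m(X)^{\otimes q})-\pi\|_{tv}\le c\,q^2/N. \tag{1}$$

This is the one-step estimate behind their results on Feynman-Kac particle models, and their treatment of complete genealogical trees requires unequal potentials. Convergence cannot extend to $q\gg\sqrt N$ when $\mu$ is a non-atomic Borel measure on a Polish space. Indeed, the selected labels are all distinct with probability at most $\prod_{i<q}(1-i/(bN))$, whereas $\pi$ has no ties.

The symmetric measure has no repeated labels. It is central to [7], but the normalized transformation $\Psi^{(q)}$ is not applied to it there. We therefore consider

$$\mathbb P^{(N,q)}=\mathbb E\,\Psi^{(q)}(m(X)^{\odot q}).$$

This is the law of the selection in (1) when, given the pool, the labels are conditioned to be distinct. For constant potentials it equals $\pi$ for every $q\le N$. Our question is whether repetitions are the only obstruction in general: **how many distinct particles can a Boltzmann-Gibbs transformation select before they lose the target law, and how many before they lose independence?**

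Later refinements of [7] concern the unweighted blocks of a particle model. They include expansions in $1/N$ [3, 6, 8] and time-uniform estimates for large blocks [13]. The law $\mathbb P^{(N,q)}$ has closer relatives elsewhere.

For equal potentials, the selection is rejective sampling, whose inclusion probabilities were analyzed by Hájek [10]. For a fixed sample size, Skare, Bølviken and Holden [17] showed that adjusting importance resampling weights reduces the error from $N^{-1}$ to $N^{-2}$.

For $q=N$, the selection is a random matching. Harchaoui, Liu and Pal [12] obtain limit theorems for linear statistics of its two-sample version. Han and Niles-Weed [11] compare a randomly permuted independent sample with an i.i.d. one. Their result bounds the divergence of the product measure below from the law of the whole matching, independently of $N$. Passing to marginals in that bound gives no decay for blocks.

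As far as we know, neither the sharp joint dependence on $q$ and $N$ nor the threshold $N^{2/3}$ has been identified before.

### 1.2 Outline of results

Selection without replacement depletes the regions where the potentials are large. The depletion is described by the unique function $a$, bounded away from $0$ and $\infty$, such that

$$\frac1a=\frac{N-q}{N}+\frac1N\sum_{i=1}^q\frac{g_i}{\mu(g_ia)},\qquad \mu(a)=1 \tag{2}$$

(see Lemma 2.2). We put $\nu_i=\Psi_{g_ia}(\mu)$. For $I\subset\{1,\dots,q\}$, let $\mathbb P_I$ be the marginal of $\mathbb P^{(N,q)}$ on the coordinates in $I$, and let $\nu_I=\otimes_{i\in I}\nu_i$.

**Theorem 1.1** *Assume $(G)$. For all $q\le N$ and every $I$ with $k$ elements,*

$$\mathrm{Ent}(\mathbb P_I\,|\,\nu_I)\le c\,\Big(\frac{kq}{N^2}\Big)^2 .$$

*In particular, $\|\mathbb P^{(N,q)}-\nu_1\otimes\cdots\otimes\nu_q\|_{tv}\le c\,q^2/N^2$.*

Thus forbidding repetitions and correcting the target gains a full factor $N$ over (1). The case $q=N$ gives the entropy bound $ck^2/N^2$ for $k$ coordinates of a random matching. This is the order found by Lacker [14] for mean field diffusions, and here it holds for every $b$, with no weak interaction assumption. The next result shows that the rate is optimal.

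**Theorem 1.2** *Assume $(G)$. Suppose that, for some $\delta>0$ and some $\phi$ with $\|\phi\|\le1$,*

$$\frac1q\sum_{i=1}^q\big(\nu_i(\phi)-\mu(\phi)\big)^2\ge\delta. \tag{3}$$

*If $N\ge c/\delta^2$ and $I$ has $k\ge2$ elements, then every product probability measure $R$ on $E^I$ satisfies*

$$\|\mathbb P_I-R\|_{tv}\ge\frac{\delta^2}{c}\,\frac{kq}{N^2}.$$

To describe the distance to the original target, set

$$\bar g=\frac1q\sum_{i=1}^qg_i,\qquad v^2=\frac1q\sum_{i=1}^q\mathrm{Var}_{\pi_i}(\bar g),\qquad s=\frac{v\,q^{3/2}}{N}.$$

Throughout, $W$ is a standard Gaussian variable.

**Theorem 1.3** *Assume $(G)$. For all $q\le N$,*

$$\Big|\,\|\mathbb P^{(N,q)}-\pi\|_{tv}-\mathbb P(|W|\le s/2)\Big|\le c\,\frac qN .$$

Only the average potential governs this transition. For $q=o(N)$, the distance tends to zero if and only if $q^3\,\mathrm{Var}_\mu(\bar g)=o(N^2)$. For a fixed common non-constant potential and $q\le N/2$, the target law is lost at $q\asymp N^{2/3}$, and independence is lost only at $q\asymp N$ (Corollary 4.1).

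Our last result concerns interacting pools. Let $G$ be a positive function and $M(x,dy)=\mathsf m(x,y)\lambda(dy)$ a Markov transition on $E$, such that

$$(G,M):\qquad \sup G\le\beta\inf G,\qquad \beta^{-1}\le\mathsf m\le\beta .$$

Put $\Phi(\eta)=\Psi_G(\eta)M$ and $\eta_n=\Phi(\eta_{n-1})$. The genetic particle model starts from $N$ independent variables $\xi_0^i$ with law $\eta_0$. Given the past, the $\xi_n^i$ are independent with law $\Phi(\eta^N_{n-1})$, where $\eta_n^N=\frac1N\sum_i\delta_{\xi_n^i}$.

**Theorem 1.4** *Assume $(G)$ and $(G,M)$. Define $\nu_i$, $\pi$ and $s$ with $\mu=\eta_n$, and replace the pool $X$ by $\xi_n$. Then*

$$\mathrm{Ent}(\mathbb P_I|\nu_I)\le c\,k^2/N^2,$$

*and the estimate of Theorem 1.3 remains valid. The constants depend only on $b$ and $\beta$, and not on $n$.*

Theorem 1.4 concerns the positions at time $n$, not the ancestral lines. Note also that $(G)$ excludes vanishing potentials, which are allowed in [7, Theorem 3.1].

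Section 2 represents the selection as a random permutation and solves (2). Section 3 studies the law of one particle given all the others. The four theorems are proved in Section 4, and the estimates on permanents in the Appendix. The case $N=1$ is trivial, so we take $N\ge2$.

## 2 Permutation models and scaling maps

### 2.1 Permutation models

Set $\theta=q/N$, and put $g_i=1$ for $q<i\le N$. Given $X$, draw a permutation $\sigma$ with probability proportional to $\prod_{i=1}^Ng_i(X^{\sigma(i)})$, and let $Y^i=X^{\sigma(i)}$. Then $(Y^1,\dots,Y^q)$ has law $\mathbb P^{(N,q)}$. Summing over $\sigma$ shows that the density of $Y$ with respect to $\mu^{\otimes N}$ is

$$\frac{\prod_ig_i(y^i)}{\Lambda(y)},\qquad\text{where}\quad\Lambda(y)=\frac1{N!}\,\mathrm{per}\big(g_i(y^j)\big)_{i,j\le N}. \tag{4}$$

The function $\Lambda$ is symmetric. For $z\in E^{N-1}$, let $w_l(z)$ be the permanent of $(g_i(z^j))_{i\ne l,\,j\le N-1}$ divided by $(N-1)!$. Expansion along a column gives

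$$\Lambda(x,z)=\frac1N\sum_{l=1}^Ng_l(x)\,w_l(z). \tag{5}$$

Define the *cavity field*

$$a_z(x)=\frac{\Lambda(x,z)^{-1}}{\mu(\Lambda(\cdot,z)^{-1})}.$$

It is symmetric in $z$, and $b^{-1}\le a_z\le b$ by (5). Write $Y^{-i}=(Y^j)_{j\ne i}$ and $T_i(u)=g_iu/\mu(g_iu)$. By (4), the conditional density of $Y^i$ given $Y^{-i}$ is $T_i(a_{Y^{-i}})$. Integrating and symmetrizing, with $Z=(X^2,\dots,X^N)$, we get for every $x$

$$\mathbb E\,T_i(a_{Y^{-i}})(x)=\mathbb E\,\frac{g_i(x)\,w_i(Z)}{\Lambda(x,Z)}. \tag{6}$$

By (5), the average of (6) over $i\le N$ equals one.

### 2.2 Scaling maps

For positive functions with bounded logarithms, let $d(u,u')=\mathrm{osc}\,\log(u/u')$ be Hilbert's projective distance, where $\mathrm{osc}=\sup-\inf$. Put $\tau=1-b^{-2}$. The two lemmas below are classical; see Birkhoff [2] and Franklin and Lorenz [9].

**Lemma 2.1** *Let $Hu(x)=\int h(x,y)u(y)\rho(dy)$, where $\rho$ is a finite measure and $\log h$ is bounded. Suppose that $h(x,y)h(x',y')\le b^2h(x,y')h(x',y)$ for all $x,x',y,y'$. Then $d(Hu,Hu')\le\tau\,d(u,u')$.*

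**Proof:** Put $\psi=\log(u'/u)$, and let $p_x^t$ be the probability measure proportional to $h(x,\cdot)ue^{t\psi}\rho$. Differentiation in $t$ gives

$$\log\frac{Hu'(x)\,Hu(x')}{Hu(x)\,Hu'(x')}=\int_0^1(p^t_x-p^t_{x'})(\psi)\,dt. \tag{7}$$

Since $p_x^t\ge b^{-2}p_{x'}^t$, the integrand is at most $\tau\,\mathrm{osc}(\psi)$. ∎

Define

$$S(u)=\Big(\frac1N\sum_{i=1}^N\frac{g_i}{\mu(g_iu)}\Big)^{-1},\qquad\text{so that}\quad\frac u{S(u)}=\frac1N\sum_{i=1}^NT_i(u).$$

**Lemma 2.2** *Equation (2) has a unique solution with bounded logarithm. It satisfies $b^{-1}\le a\le b$, and for every $u$,*

$$d(u,a)\le c\,d(u,S(u)). \tag{8}$$

*The densities $f_i=T_i(a)$, $1\le i\le N$, satisfy $b^{-2}\le f_i\le b^2$ and $\frac1N\sum_{i=1}^Nf_i=1$.*

**Proof:** Inversion preserves $d$, so two applications of Lemma 2.1 give $d(S(u),S(u'))\le\tau^2d(u,u')$. The space of functions with bounded logarithm, modulo constant factors, is complete for $d$. Hence there is a unique $a$ with $\mu(a)=1$ and $S(a)$ proportional to $a$, and (8) holds.

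Since $\mu(u/S(u))=1$ for every $u$, we have $S(a)=a$, which is (2). The bounds follow from $\sup S(u)\le b\inf S(u)$. ∎

We write $\nu_i=f_i\mu$ for all $i\le N$.

## 3 Asymptotic properties of the conditional distributions

To cover interacting pools as well, we introduce the following condition, in which $\theta\le\epsilon\le1$.

$(P_\epsilon)$: *Given a $\sigma$-field $\mathcal G$, the $X^j$ are independent with law $\varphi\mu$. Here $\varphi$ is a $\mathcal G\otimes\mathcal E$-measurable probability density such that, for every $x$,*

$$c_0^{-1}\le\varphi(x)\le c_0,\qquad\|\varphi(x)-1\|_8\le\frac{c_0\,\epsilon}{\sqrt N},\qquad|\mathbb E\varphi(x)-1|\le\frac{c_0\,\epsilon}N .$$

An independent pool satisfies it with $\varphi=1$, $c_0=1$ and $\epsilon=\theta$. In this section constants may also depend on $c_0$. The main estimate is the following.

**Theorem 3.1** *Under $(G)$ and $(P_\epsilon)$, every $I$ with $k$ elements satisfies*

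$$\mathrm{Ent}(\mathbb P_I|\nu_I)\le c\,\epsilon^2k^2/N^2 .$$

Its proof closes this section. We need two deterministic lemmas, proved in the Appendix. For a square matrix $A$, let $A(R|C)$ be the permanent obtained after deleting the rows $R$ and the columns $C$.

**Lemma 3.1** *Let $A$ be a positive $n\times n$ matrix, $n\ge2$, in which any two entries of the same row have ratio at most $b$. For all $i,i',j,j'$,*

$$\Big|\log\frac{A(i|j)\,A(i'|j')}{A(i|j')\,A(i'|j)}\Big|\le\frac cn .$$

**Lemma 3.2** *If $z,z'\in E^{N-1}$ differ in one coordinate, then*

$$d(w(z),w(z'))\le\frac cN,\qquad d(\Lambda(\cdot,z),\Lambda(\cdot,z'))\le\frac{c\,\theta}N,\qquad\|a_z-a_{z'}\|\le\frac{c\,\theta}N .$$

Lemma 3.1 says that the matrix of permanental minors has almost rank one. This is in the spirit of McCullagh's approximation of permanents by matrix scaling [15]. Our proof uses a recursion on ratios of matching partition functions, as in the correlation decay method [1], and closes it with Lemma 2.1.

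We also use the bounded differences inequality [16]. Suppose that a function $F$ of at most $N$ independent variables changes by at most $\gamma$ when one variable changes. Then $\|F-\mathbb EF\|_8\le c\gamma\sqrt N$.

Under $(P_\epsilon)$, Section 2.1 applies conditionally on $\mathcal G$. The law of $Y^i$ given $(\mathcal G,Y^{-i})$ is therefore $(1+\zeta_i)\nu_i$, where

$$1+\zeta_i=T_i(u_i)/f_i,\qquad u_i=\varphi\,a_{Y^{-i}}.$$

Note that $c^{-1}\le1+\zeta_i\le c$.

**Proposition 3.1** *For every $i\le N$ and $x\in E$, changing one coordinate of $Y$ changes $\zeta_i(x)$ by at most $c\theta/N$. Moreover,*

$$\|\zeta_i(x)\|_8\le\frac{c\,\epsilon}{\sqrt N},\qquad|\mathbb E\zeta_i(x)|\le\frac{c\,\epsilon}N. \tag{9}$$

**Proof:** The first assertion follows from Lemma 3.2.

Put $u=\varphi\,a_Z$ and $\bar u=\mathbb Eu$. Up to ordering, both $Z$ and $Y^{-i}$ are obtained by deleting one point from the pool. They differ in at most one point, so

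$$\|u_i-u\|\le c\theta/N\qquad\text{for all }i. \tag{10}$$

Thus all $N$ conditional laws are driven by almost the same field.

The bounded differences inequality, applied given $\mathcal G$, yields

$$\|a_Z(x)-\mathbb E(a_Z(x)|\mathcal G)\|_8\le c\theta/\sqrt N.$$

Replacing $\varphi\mu$ by $\mu$ one coordinate at a time gives

$$\Big|\mathbb E(a_Z(x)|\mathcal G)-\int a_z(x)\,\mu^{\otimes(N-1)}(dz)\Big|\le c\,\theta\,\mu(|\varphi-1|).$$

By $(P_\epsilon)$, the variable $u(x)$ is then within $c\epsilon/\sqrt N$ of a constant in $L^8$. Together with (10), this gives

$$\|u_i(x)-\bar u(x)\|_8\le\frac{c\,\epsilon}{\sqrt N},\qquad|\mathbb Eu_i(x)-\bar u(x)|\le\frac{c\,\theta}N. \tag{11}$$

The functions $u_i$ and $\bar u$ take values in $[c^{-1},c]$. With $e=u_i-\bar u$, Taylor's formula gives

$$T_i(u_i)-T_i(\bar u)=\frac{g_ie}{\mu(g_i\bar u)}-\frac{g_i\bar u\;\mu(g_ie)}{\mu(g_i\bar u)^2}+O\big(e^2+\mu(e^2)\big).$$

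Using (11) we obtain, uniformly in $i$ and $x$,

$$\|T_i(u_i)(x)-T_i(\bar u)(x)\|_8\le\frac{c\,\epsilon}{\sqrt N},\qquad\mathbb E\,T_i(u_i)=T_i(\bar u)+O(\epsilon/N). \tag{12}$$

It remains to identify $\bar u$. By the conditional version of (6),

$$\frac1N\sum_{i=1}^N\mathbb E\,T_i(u_i)=\mathbb E\varphi=1+O(\epsilon/N).$$

Hence $\bar u/S(\bar u)=1+O(\epsilon/N)$. This ratio lies in $[c^{-1},c]$, so $d(\bar u,S(\bar u))\le c\epsilon/N$. Now (8) gives $d(\bar u,a)\le c\epsilon/N$, and therefore $T_i(\bar u)=f_i+O(\epsilon/N)$. Substituting in (12) proves (9). ∎

The lower bound requires the leading term of the pair correlations. Let $\langle\cdot,\cdot\rangle$ be the scalar product of $L^2(\mu)$, and define

$$C_i\phi=f_i\,(\phi-\nu_i(\phi)),\qquad K\phi=\frac1N\sum_{i=1}^N(f_i-1)\,\langle f_i-1,\phi\rangle .$$

The operator $K$ is self-adjoint and non-negative. On $\mu$-centered functions it coincides with the Markov operator $\phi\mapsto\frac1N\sum_if_i\,\nu_i(\phi)$, whose density is at least $b^{-2}$. It therefore contracts their oscillations by the factor $\tau$. So $(\mathrm{Id}-K)^{-1}=\sum_{r\ge0}K^r$ has uniform norm at most $c$ on bounded centered functions.

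**Proposition 3.2** *For an independent pool, $i\ne j$ and $\|\phi\|,\|\psi\|\le1$,*

$$N\,\mathrm{Cov}\big(\phi(Y^i),\psi(Y^j)\big)=\big\langle C_i\phi,\;K(\mathrm{Id}-K)^{-2}C_j\psi\big\rangle+O\big(\theta/\sqrt N\big).$$

The proof is in the Appendix. We turn to the main estimate.

**Proof of Theorem 3.1:** Fix $i$ and $x$, and put $F=\zeta_i(x)$. Write $Y^J=(Y^l)_{l\in J}$. We claim that for every set $J$ and every $j\notin J$,

$$\big\|\mathbb E(F|Y^J,Y^j)-\mathbb E(F|Y^J)\big\|_2\le c\,\epsilon/N. \tag{13}$$

Let $F_0=\mathbb E(F|\mathcal G,Y^{-j})$. Proposition 3.1 gives $|F-F_0|\le c\theta/N$, so it suffices to prove (13) for $F_0$. Bayes' formula gives

$$\mathbb E(F_0|Y^J,Y^j=y)-\mathbb E(F_0|Y^J)=\frac{\mathrm{Cov}(F_0,\zeta_j(y)\,|\,Y^J)}{\mathbb E(1+\zeta_j(y)\,|\,Y^J)}.$$

The denominator is the density of $Y^j$ given $Y^J$ with respect to $\nu_j$, and it is at least $c^{-1}$. The mean square of the left side, evaluated at $y=Y^j$, is thus at most

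$$c\int\mathbb E\Big[\mathbb E(F_0^2|Y^J)\,\mathbb E(\zeta_j(y)^2|Y^J)\Big]\nu_j(dy)\le c\,\|F\|_4^2\,\sup_y\|\zeta_j(y)\|_4^2\le\frac{c\,\epsilon^4}{N^2}.$$

This proves (13).

Reveal the coordinates in $J$ one at a time. Orthogonality of martingale increments, (13) and (9) give

$$\mathbb E\big[\mathbb E(\zeta_i(x)|Y^J)^2\big]\le c\,(|J|+1)\,\epsilon^2/N^2 .$$

For $i\notin J$, the conditional law of $Y^i$ given $Y^J$ is $(1+\mathbb E(\zeta_i|Y^J))\nu_i$. Relative entropy is bounded by the $\chi^2$ divergence, so the chain rule yields

$$\mathrm{Ent}(\mathbb P_I|\nu_I)\le\sum_{r=0}^{k-1}c\,(r+1)\frac{\epsilon^2}{N^2}\le c\,\frac{\epsilon^2k^2}{N^2}.\qquad∎$$

## 4 Propagation of chaos estimates

**Proof of Theorem 1.1:** Apply Theorem 3.1 with $\epsilon=q/N$, and then Pinsker's inequality. ∎

**Proof of Theorem 1.2:** Put $\chi=\phi-\mu(\phi)$ and $\phi_i=\chi/f_i$. Then $\|\phi_i\|\le2b^2$, $\nu_i(\phi_i)=0$ and $C_i\phi_i=\chi$. Since $K$ is non-negative, (3) gives

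$$\langle\chi,K(\mathrm{Id}-K)^{-2}\chi\rangle\ge\langle\chi,K\chi\rangle\ge\delta\theta .$$

By Proposition 3.2, for $N\ge c/\delta^2$ and $i\ne j$,

$$\mathrm{Cov}(\phi_i(Y^i),\phi_j(Y^j))\ge\frac{\delta\theta}{2N}.$$

Split $I$ into sets $I_1,I_2$ of sizes $k_1=\lfloor k/2\rfloor$ and $k_2=\lceil k/2\rceil$. Put

$$U_r=k_r^{-1/2}\sum_{i\in I_r}\phi_i(Y^i),\qquad U=U_1U_2,\qquad\mathbb P'=\mathbb P_{I_1}\otimes\mathbb P_{I_2},\qquad\gamma=\frac{kq}{N^2}.$$

As $\sqrt{k_1k_2}\ge k/3$, we have

$$\mathbb P_I(U)-\mathbb P'(U)=\mathrm{Cov}(U_1,U_2)\ge\delta\gamma/6. \tag{14}$$

The conditional mean of $\phi_i(Y^i)$ given any set of other coordinates is a conditional mean of $\nu_i(\phi_i\zeta_i)$. By (9), its $L^8$ norm is at most $c/\sqrt N$. Subtracting the successive conditional means leaves a martingale with bounded increments. Hence $\|U_r\|_8\le c$, and $\mathbb P_I(U^4)+\mathbb P'(U^4)\le c$.

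Let $p,p'$ be the densities of $\mathbb P_I,\mathbb P'$. Since $\nu_I$ is a product measure,

$$\int(\sqrt p-\sqrt{p'})^2\le\mathrm{Ent}(\mathbb P_I|\mathbb P')\le\mathrm{Ent}(\mathbb P_I|\nu_I)\le c\gamma^2 .$$

Hölder's inequality with exponents $2,4,4$ gives

$$\begin{aligned}\int|U|\,|p-p'|&\le\Big(\int|p-p'|\Big)^{1/2}\Big(\int(\sqrt p-\sqrt{p'})^2\Big)^{1/4}\Big(\int U^4(\sqrt p+\sqrt{p'})^2\Big)^{1/4}\\&\le c\,\big(\gamma\,\|\mathbb P_I-\mathbb P'\|_{tv}\big)^{1/2}.\end{aligned}$$

Comparison with (14) shows that $\|\mathbb P_I-\mathbb P'\|_{tv}\ge\delta^2\gamma/c$.

Finally, if $R$ is a product measure, comparing its two marginals with those of $\mathbb P_I$ gives $\|\mathbb P_I-\mathbb P'\|_{tv}\le3\|\mathbb P_I-R\|_{tv}$. ∎

**Proof of Theorem 1.3:** Write $\nu=\nu_1\otimes\cdots\otimes\nu_q$. By Theorem 1.1, it is enough to show that

$$\big|\,\|\nu-\pi\|_{tv}-\mathbb P(|W|\le s/2)\big|\le c\,\theta. \tag{15}$$

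We may assume that $\theta$ is smaller than a constant depending on $b$. If $v=0$, then $\bar g=1$ and $a=1$ almost everywhere, so $\nu=\pi$. Assume that $v>0$.

Let $|\cdot|_2$ be the norm of $L^2(\mu)$. Equation (2) reads

$$\frac1a=1+\theta(\bar g-1)+\theta\varrho,\qquad\varrho=\frac1q\sum_{i=1}^qg_i\Big(\frac1{\mu(g_ia)}-1\Big),$$

and $\|\varrho\|\le c\,|a-1|_2$. Hence $\|\log a\|\le c\theta$ and

$$|a-1|_2\le c\theta\,|\bar g-1|_2+c\theta\,|a-1|_2 .$$

For small $\theta$ the last term can be absorbed, and we obtain

$$|\log a+\theta(\bar g-1)|_2\le c\,\theta^2\,|\bar g-1|_2 .$$

Since $b^{-1}\mu\le\pi_i\le b\mu$, it follows that

$$\mathrm{Var}_{\pi_i}(\log a)=\theta^2\,\mathrm{Var}_{\pi_i}(\bar g)\,(1+O(\theta)).$$

Under $\pi$, the variable $L=\log(d\nu/d\pi)$ is the sum of the independent variables $\ell_i=\log a(x^i)-\log\pi_i(a)$, and $|\ell_i|\le c\theta$. Expanding the identity $\pi_i(e^{\ell_i})=1$ about the mean of $\ell_i$ gives

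$$\pi_i(\ell_i)=-\tfrac12\mathrm{Var}_{\pi_i}(\ell_i)\,(1+O(\theta)).$$

The mean $m_L$ and the standard deviation $\sigma_L$ of $L$ therefore satisfy

$$m_L=-\tfrac12s^2(1+O(\theta)),\qquad\sigma_L=s\,(1+O(\theta)). \tag{16}$$

We have $\|\nu-\pi\|_{tv}=\pi((1-e^L)^+)$, and $y\mapsto(1-e^y)^+$ is 1-Lipschitz. We use the normal approximation of [4, Chapter 3]: for independent centered variables $V_i$ with total variance one and 1-Lipschitz $f$,

$$\Big|\mathbb Ef\Big(\sum_iV_i\Big)-\mathbb Ef(W)\Big|\le3\sum_i\mathbb E|V_i|^3 .$$

With $h(m,\sigma)=\mathbb E(1-e^{m+\sigma W})^+$, it gives

$$\big|\,\|\nu-\pi\|_{tv}-h(m_L,\sigma_L)\big|\le\frac3{\sigma_L^2}\sum_i\pi_i\big(|\ell_i-\pi_i(\ell_i)|^3\big)\le c\theta .$$

Writing $V=m+\sigma W$, the Cauchy-Schwarz inequality gives

$$|\partial_mh|+|\partial_\sigma h|\le\mathbb E\big[(1+|W|)e^V;V<0\big]\le2\big(\mathbb Ee^{V/2}\big)^{1/2}=2e^{m/4+\sigma^2/16}.$$

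By (16), this is at most $2e^{-s^2/32}$ on the segment joining $(m_L,\sigma_L)$ to $(-s^2/2,s)$. So

$$|h(m_L,\sigma_L)-h(-s^2/2,s)|\le c\theta(s+s^2)e^{-s^2/32}\le c\theta .$$

Finally, $h(-s^2/2,s)$ is the total variation distance between the laws of $W$ and $W+s$, which is $\mathbb P(|W|\le s/2)$. This proves (15). ∎

We record two consequences.

**Corollary 4.1** *Let $g_1=\dots=g_q=g$, where $g$ is fixed, satisfies $(G)$ and is not $\mu$-a.s. constant. Let $2\le q=q(N)\le N/2$ and $N\to\infty$.*

1. *The total variation distance from $\mathbb P^{(N,q)}$ to the set of product measures has exact order $q^2/N^2$.*
2. *The distance to $\Psi_g(\mu)^{\otimes q}$ tends to zero if and only if $q=o(N^{2/3})$. If $q\sim tN^{2/3}$, it tends to $\mathbb P(|W|\le vt^{3/2}/2)$, where $v^2=\mathrm{Var}_{\Psi_g(\mu)}(g)$.*

**Proof:** With $\nu_0=a\mu$, we have $\nu_1=\Psi_g(\nu_0)$ and $\mu=\theta\nu_1+(1-\theta)\nu_0$. For $\phi=g/b$,

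$$\nu_1(\phi)-\mu(\phi)=(1-\theta)\frac{\mathrm{Var}_{\nu_0}(g)}{b\,\nu_0(g)}\ge\frac{\mathrm{Var}_\mu(g)}{2b^3}.$$

So (3) holds with a fixed $\delta$, and Theorems 1.1 and 1.2 give the first assertion. In particular, convergence to the target forces $q=o(N)$. The second assertion then follows from Theorem 1.3. ∎

The depletion can also be compensated in advance.

**Corollary 4.2** *Let $h_1,\dots,h_q$ be probability densities satisfying $(G)$, with $q\le N/(2b)$. Put $h_0=(N-\sum_{i=1}^qh_i)/(N-q)$, and select with potentials $g_i$ proportional to $h_i/h_0$. Then*

$$\|\mathbb P^{(N,q)}-(h_1\mu)\otimes\cdots\otimes(h_q\mu)\|_{tv}\le c\,q^2/N^2 .$$

**Proof:** We have $1/2\le h_0\le2$, so the $g_i$ satisfy $(G)$ with constant $4b$. The function $a=h_0$ solves (2), and $\nu_i=h_i\mu$. Apply Theorem 1.1. ∎

**Proof of Theorem 1.4:** The case $n=0$ is the independent one. Under $(G,M)$, the following estimates hold uniformly in $n$ and in $\|f\|\le1$:

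$$\|\eta_n^N(f)-\eta_n(f)\|_8\le c/\sqrt N,\qquad|\mathbb E\,\eta_n^N(f)-\eta_n(f)|\le c/N .$$

The first is [5, Theorem 7.4.4], restated in [13, Lemma 2.3]. The second is [7, Corollary 4.2] with block size one.

For $n\ge1$, given $\mathcal G=\sigma(\xi_{n-1})$, the $\xi_n^j$ are independent with law $\varphi\eta_n$, where

$$\varphi(y)=\frac{\eta^N_{n-1}(G\,\mathsf m(\cdot,y))}{\eta^N_{n-1}(G)}\;\frac{\eta_{n-1}(G)}{\eta_{n-1}(G\,\mathsf m(\cdot,y))}.$$

After normalizing $\sup G=1$, all four integrals lie in $[\beta^{-2},\beta]$. A second order expansion of the first ratio and the two estimates above give $(P_1)$, with $c_0$ depending only on $\beta$.

Theorem 3.1 now gives the entropy bound, and hence $\|\mathbb P^{(N,q)}-\nu\|_{tv}\le cq/N$. Combining this with (15) completes the proof. ∎

## Appendix

### A.1 Proof of Lemma 3.1

The ratio to be estimated is unchanged when rows are rescaled, so we assume that all entries lie in $[1,b]$. Let $\Delta_n$ be the supremum of the left side over such matrices and over all indices. Replacing one column changes a permanent by a factor at most $b$. Hence $\Delta_n\le2\log b$.

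Let $n\ge4$, $i\ne i'$ and $j\ne j'$. Expanding along the rows $i'$ and $i$ respectively,

$$A(i|j)=\sum_{l\ne j}A_{i'l}\,A(ii'|jl),\qquad A(i'|j)=\sum_{l\ne j}A_{il}\,A(ii'|jl).$$

The same formulas hold with $j'$ in place of $j$. In each sum, any two terms have ratio at most $b^2$. Restricting the sum to $l\notin\{j,j'\}$ therefore divides it by a factor between $1$ and $1+b^2/(n-2)$.

For $l\notin\{j,j'\}$, put $u_l=A(ii'|jl)$ and $u'_l=A(ii'|j'l)$. Apply Lemma 2.1 to the kernel $(A_{rl})$, $r\in\{i,i'\}$. It gives

$$\Big|\log\frac{A(i|j)\,A(i'|j')}{A(i|j')\,A(i'|j)}\Big|\le\tau\,d(u,u')+\frac{2b^2}{n-2}.$$

Let $A'$ be the matrix of order $n-2$ obtained by deleting the rows $i,i'$ and the columns $j,j'$. Expanding $u_l$ along column $j'$ and $u'_l$ along column $j$,

$$u_l=\sum_{r\ne i,i'}A_{rj'}\,A'(r|l),\qquad u'_l=\sum_{r\ne i,i'}A_{rj}\,A'(r|l).$$

Apply Lemma 2.1 again, to the kernel formed by the columns $j$ and $j'$. For any $l,l'$,

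$$\Big|\log\frac{u_l\,u'_{l'}}{u'_l\,u_{l'}}\Big|\le\tau\,d\big(A'(\cdot|l),A'(\cdot|l')\big)\le\tau\,\Delta_{n-2}.$$

Thus $d(u,u')\le\tau\Delta_{n-2}$, and

$$n\Delta_n\le\frac{\tau^2n}{n-2}\,(n-2)\Delta_{n-2}+4b^2 .$$

For $n$ large, $\tau^2n/(n-2)\le\tau<1$. The sequence $n\Delta_n$ is therefore bounded by a constant depending only on $b$. ∎

### A.2 Proof of Lemma 3.2

Form the $N\times N$ matrix $(g_i(y^j))$, where $y$ consists of the $N-2$ common coordinates of $z$ and $z'$ together with their two remaining coordinates. Up to a common factor, $w(z)$ and $w(z')$ are two columns of its matrix of permanental minors. Lemma 3.1 gives the first estimate.

For the second, apply (7) to (5), with $\psi=\log(w(z')/w(z))$. Replacing one row shows that $w_l\le b^2w_r$ for all $l,r$. Each probability vector $p_x^t$ on $\{1,\dots,N\}$ thus has entries at most $b^4/N$.

Because $g_l=1$ for $l>q$, the vectors $p_x^t$ and $p_{x'}^t$ are proportional on $\{l>q\}$. Their total variation distance is at most the larger of their masses on $\{l\le q\}$, which is at most $b^4\theta$. Hence

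$$d(\Lambda(\cdot,z),\Lambda(\cdot,z'))\le b^4\theta\,\mathrm{osc}(\psi)\le c\theta/N .$$

The third estimate follows, since $a_z$ and $a_{z'}$ are bounded by $b$ and have the same $\mu$-integral. ∎

### A.3 Proof of Proposition 3.2

We may assume that $N$ is large. We first show that all pair correlations are described by a single kernel. We then identify this kernel from the law of the pool.

**A common kernel.** In this subsection $Z$ has law $\mu^{\otimes(N-2)}$. Let $w_{ij}(Z)$ be the permanent of $(g_r(Z^l))_{r\ne i,j}$ divided by $(N-2)!$. By (4), the density of $(Y^i,Y^j)$ is

$$p_{ij}(x,x')=g_i(x)g_j(x')\;\mathbb E\,\frac{w_{ij}(Z)}{\Lambda(x,x',Z)}.$$

Fix $o\in E$, and write the fraction as $D\,\alpha(x)\,\alpha(x')\,(1+B(x,x'))$, where

$$D=\frac{w_{ij}(Z)}{\Lambda(o,o,Z)},\qquad\alpha(x)=\frac{\Lambda(o,o,Z)}{\Lambda(x,o,Z)},\qquad1+B(x,x')=\frac{\Lambda(x,o,Z)\Lambda(o,x',Z)}{\Lambda(o,o,Z)\Lambda(x,x',Z)}.$$

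Only $D$ depends on $(i,j)$. By Lemma 3.2, $|B|\le c\theta/N$. Also, $\alpha(x)$ lies in $[b^{-1},b]$ and changes by at most $c\theta/N$ when one coordinate of $Z$ changes.

Expanding along columns, we can write

$$D=\frac{w_{ij}(Z)}{\frac1{N-1}\sum_{l\ne i}g_l(o)\,w_{il}(Z)}\cdot\frac{w_i(o,Z)}{\frac1N\sum_lg_l(o)\,w_l(o,Z)}.$$

Both factors lie in $[c^{-1},c]$. By Lemma 3.1, for matrices of orders $N-1$ and $N$, they change by at most $c/N$ when one coordinate of $Z$ changes. Put $\tilde D=D/\mathbb ED$ and $\bar\alpha=\mathbb E\alpha$. The bounded differences inequality gives

$$\|\tilde D-1\|_8\le c/\sqrt N,\qquad\|\alpha(x)-\bar\alpha(x)\|_8\le c\theta/\sqrt N .$$

Let $\alpha_{ij}=\mathbb E(\tilde D\alpha)$. By Hölder's inequality, $\alpha_{ij}=\bar\alpha+O(\theta/N)$. Moreover, weighting by $\tilde D$ changes each of the two quantities

$$\mathrm{Cov}(\alpha(x),\alpha(x'))\qquad\text{and}\qquad\mathbb E\big(\alpha(x)\alpha(x')B(x,x')\big)$$

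by $O(\theta N^{-3/2})$. Let $\Gamma(x,x')$ be their sum divided by $\bar\alpha(x)\bar\alpha(x')$. This kernel does not depend on $(i,j)$, and $\|\Gamma\|\le c\theta/N$. We have shown that

$$p_{ij}(x,x')\ \propto\ T_i(\alpha_{ij})(x)\;T_j(\alpha_{ij})(x')\,\big[1+\Gamma(x,x')+O(\theta N^{-3/2})\big].$$

Taking marginals and using (9) gives $T_i(\alpha_{ij})=f_i+O(\theta/N)$, and likewise for $j$. Now center $\phi$ and $\psi$ with respect to these two densities. The centered variables have means $O(\theta/N)$ under $p_{ij}$, and the term $1$ in the bracket contributes nothing to their product moment. Therefore

$$\mathrm{Cov}(\phi(Y^i),\psi(Y^j))=\Gamma[C_i\phi,C_j\psi]+O(\theta N^{-3/2}), \tag{17}$$

where $\Gamma[\chi,\chi']=\iint\Gamma(x,x')\chi(x)\chi'(x')\,\mu(dx)\mu(dx')$.

**Identification of the kernel.** Since $Y$ is a rearrangement of an independent sample,

$$\mathrm{Cov}\Big(\sum_i\phi(Y^i),\sum_j\psi(Y^j)\Big)=N\,\mathrm{Cov}_\mu(\phi,\psi).$$

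The laws $P_i$ of the $Y^i$ have average $\mu$. Subtracting the diagonal terms and using (9), we get

$$\sum_{i\ne j}\mathrm{Cov}(\phi(Y^i),\psi(Y^j))=\sum_i(P_i-\mu)(\phi)\,(P_i-\mu)(\psi)=N\langle\phi,K\psi\rangle+O(\theta).$$

On centered functions, $\frac1N\sum_iC_i=\mathrm{Id}-K$. Summing (17) over $i\ne j$ and dividing by $N^2$ thus gives, for centered $\phi$ and $\psi$ of norm at most one,

$$\Gamma[(\mathrm{Id}-K)\phi,(\mathrm{Id}-K)\psi]=\frac1N\langle\phi,K\psi\rangle+O(\theta N^{-3/2}).$$

The missing diagonal terms contribute $O(\theta/N^2)$, which is included in the remainder.

By bilinearity, we may apply this identity to the bounded centered functions $(\mathrm{Id}-K)^{-1}C_i\phi$ and $(\mathrm{Id}-K)^{-1}C_j\psi$. Substituting the result in (17) proves the proposition. ∎
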